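# Securing Federated Reinforcement Learning at the Parametric Rate via Trajectory Replay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated reinforcement learning (FRL), agents train a common policy while keeping their trajectories local, and some agents may send poisoned messages. Zhang et al. showed that their defense SecApp reaches gradient norm $\epsilon$ with $\tilde O(\epsilon^{-10/3})$ trajectories per agent. Even without attackers, the best published rates we know are $\epsilon^{-3}$ and $d\epsilon^{-2}$, where $d$ is the number of policy parameters. We present SecReplay, which improves on these under a subset of the SecApp assumptions. With $K$ agents and a malicious fraction $\alpha<1/2$, it runs in polynomial time and uses $\tilde O\big((\alpha+1/K)\min\{d^{1/3},1/\epsilon\}\,\epsilon^{-2}\big)$ trajectories per agent. An exhaustive warm start gives $\tilde O\big((\alpha+1/K)(\epsilon^{-2}+\sqrt d\,\epsilon^{-3/2})\big)$, and bounded importance weights give the same rate in polynomial time. The leading term is optimal up to logarithms when the number of malicious agents is bounded or proportional to $K$.

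## I. Introduction

In safety-critical control, trajectories are expensive. FRL spreads their cost over many agents, but it also lets compromised agents interfere with training. A defense should therefore be judged both by the attacks it survives and by the experience it consumes.

Zhang et al. [1] proposed SecApp for this setting. After $T$ rounds with batch size $\xi$, their Theorem 1 bounds the expected squared gradient by $\tilde O(1/(T\xi^{1/3})+1/\xi)$. With $n=T\xi$ trajectories per agent, this is at best $\tilde O(n^{-3/5})$, and it does not improve with $K$. Recursive variance reduction gives $n^{-2/3}$, with attackers [3] or without them [4], [5]. For a single benign agent, reusing all past trajectories gives $\tilde O(d/n)$ by a covering argument [6].

**Main Contribution:** We design SecReplay (**Sec**ure aggregation with trajectory **Replay**). Agents store their trajectories and re-evaluate them throughout training. The resulting overfitting is measured by comparing independent buffers, and is then subtracted.

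**Theory Achievement:** Let $N=n/(\alpha+1/K)$. Suppressing problem constants, our contributions are as follows.

- In polynomial time, the expected squared gradient is $\tilde O(\min\{d,N\}^{1/3}/N)$.
- With an exhaustive warm start, it is $\tilde O(1/N+d^{2/3}/N^{4/3})$. This is $\tilde O(1/N)$ once $N\ge d^2$. Bounded importance weights make the warm start unnecessary.
- No protocol can do better than $\Omega((\alpha^2+1/K)/n)$.

Unlike [1], we need neither trajectories sampled by the server nor a condition that ties a filtering parameter to the realized gradients.

**Notations:** We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $Pq=\int q\,dP$. The symbol $\tilde O$ hides absolute constants and polylogarithmic factors in the parameters.

## II. Motivation and Observation

***Observation 1. Discarding trajectories is the bottleneck.*** Gradient ascent with slope $\epsilon$ may travel a distance of order $1/\epsilon$. Recursive variance reduction spends about $\epsilon^{-2}$ new trajectories on each unit of this distance. Yet the importance-weight assumption of [1] says that old trajectories remain informative along the whole path.

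***Observation 2. Uniform convergence asks for too much.*** Accuracy at every parameter vector costs a factor $d$. The learner needs accuracy only along its own path, and it can correct errors as they appear.

***Observation 3. Reused data must be shielded from steering.*** An attacker who knows the stored trajectories could push a shared model toward points where they are misleading. We avoid this by training in disjoint groups and comparing the results on new data.

## III. Problem Statement and System Architecture

**Learning model:** As in the analysis of [1], benign agents sample independently from one Markov decision process of horizon $H$. All spaces are standard Borel. The policy $\pi_{\mathbf w}$, $\mathbf w\in\mathbb R^d$, induces a law $p_{\mathbf w}$ on trajectories $x\in\mathcal X$. The return satisfies $0\le\mathcal R(x)\le\bar R$, and the objective is $\mathcal L(\mathbf w)=\mathbb E_{p_{\mathbf w}}\mathcal R$.

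Let $\mathbf w_0$ be the initial model. Let $\Delta\le\bar R$ be a known upper bound on $\sup\mathcal L-\mathcal L(\mathbf w_0)$. From a trajectory, an agent can compute

$$
\rho_{\mathbf w}(x)=\frac{p_{\mathbf w}(x)}{p_{\mathbf w_0}(x)},\qquad g(x|\mathbf w)=\mathcal R(x)\nabla\log p_{\mathbf w}(x),
$$

$$
g(x|\mathbf w,\mathbf w')=g(x|\mathbf w)-\frac{p_{\mathbf w'}(x)}{p_{\mathbf w}(x)}\,g(x|\mathbf w').
$$

With the constants $Q,G,M$ of Section V, put

$$
W=1+Q,\qquad Z=\bar RHG,\qquad L=\bar R(H^2G^2+HM).
$$

**Threat model:** An unknown fixed set of at most $f=\alpha K<K/2$ agents may collude and send arbitrary messages. The server follows the protocol.

**Attacker's knowledge:** The attacker sees all trajectories, messages and random choices made so far. Only future random draws are hidden.

**Defender's knowledge and goal:** The server knows $f$ and the constants above. It may always take $f=\lceil K/2\rceil-1$. It seeks a model with small gradient, without receiving raw trajectories.

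## IV. SecReplay Solution

SecReplay has three layers. The first answers scalar queries from stored data. The second turns these answers into vector expectations under changing policies. The third performs ascent and voting.

### A. Correcting overfitting

Let $P$ be a measure of finite mass $U$ on a space $\mathcal Y$. A caller submits functions $q_1,\dots,q_k:\mathcal Y\to\mathbb R$, chosen from previous answers and independent randomness. The caller is *admissible* if, for every sequence of answers,

$$
Pq_t^2\le\sigma^2\ \text{ for all }t,\qquad \sum_{t=1}^kq_t(y)^2\le\Lambda^2\ \text{ for all }y. \tag{1}
$$

Fix a tolerance $\tau>0$ and $\beta\in(0,1)$. Put $v=\sigma^2+\tau\Lambda$, and let $J\ge2$ be the least integer with $2^{J-1}>64Uv/\tau^2$. Define

$$
\ell=\ln\frac{2^{10}kJ(1+U\Lambda/\tau)}{\beta},\quad m=\frac{2^{10}\ell v}{\tau^2},\quad \eta=\frac{\tau}{4v},\quad \nu=\frac{\tau}{16\sqrt{2\ell}},\quad B_j=2^{J-j}.
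$$

A *buffer* $S$ is a Poisson process with intensity $mP$, and $Sq=m^{-1}\sum_{y\in S}q(y)$. The function $\operatorname{clip}$ projects onto $[-8,8]$.

**Algorithm 1: Responder.** Take independent buffers $S_j,S_j'$ and functions $h^j=0$ for $j\in[J]$. On query $q_t$:

1. Set $u_t^0=0$. For each $j$, take the following *readings*, with independent $\mathcal N(0,\nu^2)$ noise:
$$u_t^j=S_jq_t+\text{noise},\qquad c_t^j=S_j'[\operatorname{clip}(h^j)q_t]+\text{noise}.$$
2. Let $z_t^j$ be $(u_t^j-u_t^{j-1}-c_t^j)/\tau$, rounded toward zero to an integer.
3. If $\sum_{s\le t}|z_s^j|\ge B_j$ for some $j$, halt.
4. Answer $a_t=\sum_j(c_t^j+\tau z_t^j)$, and update $h^j\leftarrow h^j+\eta z_t^jq_t$ for each $j$.

Level $j$ learns to predict the discrepancy between $S_j$ and $S_{j-1}$. The caller learns about these two buffers only through the nonzero integers $z$.

### B. Replaying trajectories

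An oracle receives at most $T$ adaptive requests $(\mathbf w_t,F_t)$, where $F_t:\mathcal X\to\mathbb R^d$ and $\|F_t\|\le1$. It must estimate $\mathbb E_{p_{\mathbf w_t}}F_t$ within $\theta\le1$. Fix a cutoff $C\ge1$ and a known tail bound

$$
\psi\ge\sup_{\mathbf w}\,p_{\mathbf w}(\rho_{\mathbf w}>C). \tag{2}
$$

Define

$$
\bar\rho_t=\rho_{\mathbf w_t}\mathbf 1[\rho_{\mathbf w_t}\le C],\qquad \mu_t=1+\frac1T\sum_{s=1}^t\bar\rho_s .
$$

Pad vectors with zeros to the least power of two $d'\ge d$. Let $\mathsf H$ be a $\pm1$ Hadamard matrix of order $d'$. We use Algorithm 1 with

$$
U=1+C,\qquad k=d'T,\qquad \sigma^2=4W\ln(2k/\beta),\qquad \Lambda^2=d'CT.
$$

Its tolerance is the largest $\tau\in\{\theta/2,\theta/4,\dots\}$ with $(J+1)\tau\le\theta/2$. Since $J$ depends logarithmically on $\tau$, we have $1/\tau=\tilde O(1/\theta)$. The measure $P$ is identified in Lemma 4 and is not needed to run the algorithm.

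**Algorithm 2: Replay oracle.** Start each buffer with a Poisson$(m)$ number of trajectories from $p_{\mathbf w_0}$. On request $t$:

1. For each buffer, draw a Poisson$(m/T)$ number of trajectories from $p_{\mathbf w_t}$. Store those with $\rho_{\mathbf w_t}\le C$. Their $h^j$-values start at zero.
2. Draw a diagonal matrix $\mathsf D_t$ of uniform signs. Submit the $d'$ coordinates of $\mathsf H\mathsf D_tF_t\bar\rho_t/\mu_t$ to the responder, which evaluates them on the current buffers. Collect the answers in $\mathbf a$.
3. Let $\mathbf b$ be the average of $F_t\mathbf 1[\rho_{\mathbf w_t}>C]$ over $O((\psi/\theta^2+1/\theta)\ln(2T/\beta))$ new trajectories from $p_{\mathbf w_t}$.
4. Return the first $d$ coordinates of $\mathsf D_t\mathsf H^\top\mathbf a/d'+\mathbf b$.

The oracle halts if the responder halts, or if the total number of buffer draws would exceed $12Jm$. We also allow $C=0$, $\psi=1$. In that case there are no buffers and the oracle returns $\mathbf b$.

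### C. Ascent and voting

For $0<\epsilon<Z$, set $r=\epsilon/(2L)$, $T_0=\lfloor16L\Delta/\epsilon^2\rfloor$ and $I=\lfloor\log_2(2Z/\epsilon)\rfloor$. For $0\le i\le I$, put

$$
s_i=\tfrac32\,2^i\epsilon,\qquad \theta_i=\frac{2^{-i}}{6(I+1)},\qquad T_i=\lfloor T_0/2^i\rfloor .
$$

**Algorithm 3: SecReplay.** Form $2f+1$ disjoint groups of $\lfloor K/(2f+1)\rfloor$ agents. Within a group, trajectory draws are assigned in rotation, and members report only their partial sums. Each group has its own oracles $\mathcal O_0,\dots,\mathcal O_I$, with parameters $(T_i,\theta_i)$. An oracle with $T_i=0$ is omitted. Steps 1–3 are run separately for each group.

1. Set $\tilde{\mathbf w}_0=\mathbf w_0$, or use the warm start of Lemma 6. From a new batch, compute an estimate $\zeta_0$ of $\nabla\mathcal L(\tilde{\mathbf w}_0)$ with accuracy $\epsilon/(4(I+1))$.
2. For $t\ge1$, let $i\le I$ be largest with $2^i\mid t$. The gradient estimate at time $t$ is
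$$
\zeta_t=\begin{cases}s_I\,\mathcal O_I\big(\tilde{\mathbf w}_t,\ g(\cdot|\tilde{\mathbf w}_t)/s_I\big),&i=I,\\[2pt] \zeta_{t-2^i}+s_i\,\mathcal O_i\big(\tilde{\mathbf w}_t,\ g(\cdot|\tilde{\mathbf w}_t,\tilde{\mathbf w}_{t-2^i})/s_i\big),&i<I.\end{cases}
$$
3. For $t=0,\dots,T_0$, stop and nominate $\tilde{\mathbf w}_t$ if $\|\zeta_t\|\le3\epsilon/4$. Otherwise set $\tilde{\mathbf w}_{t+1}=\tilde{\mathbf w}_t+r\zeta_t/\|\zeta_t\|$. If an oracle halts or the loop ends, nominate $\mathbf w_0$.
4. After all nominations, each group draws $O(WZ^2\epsilon^{-2}\ln(2K/\beta))$ new trajectories from $p_{\mathbf w_0}$. It scores every nominee $\mathbf w$ by the norm of the average of $\rho_{\mathbf w}\mathbf 1[\rho_{\mathbf w}\le2WZ/\epsilon]\,g(\cdot|\mathbf w)$.
5. Output the nominee $\hat{\mathbf w}$ with the smallest median score.

## V. Theoretical Analysis of Robustness Guarantees

**Assumption 1 (Importance weights).** For every $\mathbf w$, $\operatorname{Var}_{p_{\mathbf w_0}}(\rho_{\mathbf w})\le Q$.

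**Assumption 2 (Policy regularity).** For all $\mathbf w$, states $s$ and actions $a$, $\|\nabla\log\pi_{\mathbf w}(a|s)\|\le G$ and $\|\nabla^2\log\pi_{\mathbf w}(a|s)\|\le M$.

*Remark.* These follow from Assumptions 2 and 3 of [1], where the variance bound is required for all pairs of policies. We do not use their Assumption 1, because $\|g\|\le Z$ already bounds the gradient noise.

**Theorem 1 (Convergence of SecReplay).** *Suppose Assumptions 1 and 2 hold, $\alpha<1/2$, $0<\epsilon<Z$ and $0<\beta<1$. Put $X=\Delta LZ/\epsilon^3$. Against every attack, SecReplay satisfies $\|\nabla\mathcal L(\hat{\mathbf w})\|\le3\epsilon$ with probability at least $1-\beta$. Each benign agent draws at most*

$$
n=1+\tilde O\!\left(\Big(\alpha+\frac1K\Big)\Big[\frac{WZ^2+L\Delta}{\epsilon^2}+Y\Big]\right)
$$

*trajectories, where the parameters can be chosen to give any of the following values of $Y$.*

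*(a) In polynomial time,*

$$
Y=\min\left\{\frac{\Delta LZ}{\epsilon^3},\ \frac{(dW)^{1/3}(\Delta LZ)^{2/3}}{\epsilon^2}\right\}.
$$

*(b) With a warm start whose running time is exponential in $d$,*

$$
Y=\frac{\sqrt{dW\bar RLZ}}{\epsilon^{3/2}}.
$$

*(c) In polynomial time, for any $C\ge1$ and $\psi$ satisfying (2),*

$$
Y=\sqrt{dCX}+\psi X.
$$

*Taking $\beta=\epsilon^2/Z^2$ gives $\mathbb E\|\nabla\mathcal L(\hat{\mathbf w})\|^2\le10\epsilon^2$.*

*Proof sketch.* Appendix A contains the complete proof. The Gaussian noise keeps buffer averages of nonnegative functions within about a factor two of their means. This suffices for each level of the responder to learn, and a counting argument shows that its budget can be half that of the level below. The last buffer is therefore never overfitted.

Replay makes the total squared weight of any stored trajectory at most $CT$. Weights below $C$ then cost $\sqrt{dCX}$ trajectories, and weights above $C$ cost $\psi X$. Balancing the two with $\psi=W/C$ gives (a). Reducing $\Delta$ beforehand gives (b). A majority of groups contain no attacker, so the vote selects a good nominee. ∎

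*Remark.* Parts (a) and (b) use only the two assumptions. Part (c) shows what lighter tails provide in polynomial time. If $\rho_{\mathbf w}\le C$, then $\psi=0$ and $Y=O(\sqrt d\,\epsilon^{-3/2})$. If the weights have a uniformly bounded moment of order $2+\kappa$ with $\kappa>0$, then $\psi=O(C^{-1-\kappa})$. Choosing $C=\epsilon^{-1/(1+\kappa)}$ gives $Y=O(\epsilon^{-2}+\sqrt d\,\epsilon^{-2+\kappa/(2+2\kappa)})$. In both cases, polynomial dependence on $d$ appears only in a lower-order term.

**Proposition 1 (Lower bound).** *Consider any protocol in which each agent, and the server, draws at most $n$ trajectories. There are an attack and an instance satisfying all three assumptions of [1], with $H=\bar R=G=1$ and $M=Q=2$, such that*

$$
\mathbb E\|\nabla\mathcal L(\hat{\mathbf w})\|^2\ge2^{-13}\max\{\alpha^2,1/K\}/n .
$$

The proof, a standard two-point argument, is in Appendix B. For fixed problem constants, it shows that Theorem 1(b) is optimal up to logarithms when $\epsilon=O(1/d)$ and either $f=O(1)$ or $f=\Omega(K)$.

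## VI. Performance Comparison

Our comparison is analytical, and we report no experiments. The table omits logarithms and problem constants.

| Method | Attackers | Trajectories per agent |
|---|---|---|
| SecApp [1] | yes | $\epsilon^{-10/3}$ |
| FedPG-BR [2] | yes | $(\alpha^{4/3}+K^{-2/3})\,\epsilon^{-10/3}$ |
| ByzPG [3] | yes | $(\sqrt{\alpha/K}+1/K)\,\epsilon^{-3}$ |
| Variance reduction [4], [5] | no, $K=1$ | $\epsilon^{-3}$ |
| Reuse with covering [6] | no, $K=1$ | $d\,\epsilon^{-2}$ |
| **Theorem 1(a)** | yes | $(\alpha+1/K)\min\{d^{1/3},1/\epsilon\}\,\epsilon^{-2}$ |
| **Theorem 1(b)** | yes | $(\alpha+1/K)(\epsilon^{-2}+\sqrt d\,\epsilon^{-3/2})$ |

For $K=1$, part (a) improves on both $\epsilon^{-3}$ and $d\epsilon^{-2}$ throughout $1\ll d\ll\epsilon^{-3}$. With attackers, it improves on ByzPG when $d^{1/3}\sqrt{f+1}\ll1/\epsilon$. For coarser accuracy, the ByzPG bound can be smaller.

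## VII. Computational Efficiency

Without the warm start, a group takes $O(1+L\Delta/\epsilon^2)$ ascent steps. In each step, an agent evaluates policy scores and ratios on its stored trajectories, and applies one fast Hadamard transform per trajectory. It then exchanges $\tilde O(d)$ numbers with the server in $O(d)$ rounds. The functions $h^j$ and $\mu_t$ need only one stored number per trajectory. SecReplay thus saves experience at the price of more storage and more rounds than SecApp.

## VIII. Related Works

**Byzantine-robust FRL.** The methods of [1]–[3] aggregate gradients robustly in each round and also sample at the server. Ganesh et al. [7] prove global guarantees under further assumptions on the Fisher matrix and the approximation error. Our outer layer combines two standard devices: grouping followed by a median [8], and validation of independent runs [9]. Proposition 1 follows the contamination argument of [10], [11].

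**Trajectory reuse.** The closest work is that of Montenegro et al. [6], who obtained the exponent $\epsilon^{-2}$ under bounded importance-weight variance. They cover the parameter set, which costs a factor of order $d$. We reduce this factor to $d^{1/3}$ in polynomial time and remove it from the leading term in part (b). Our weights $\bar\rho_t/\mu_t$ are a truncated form of the balance heuristic [12]. The $\epsilon^{-3}$ lower bounds of [5], [13] count oracle calls, so they do not limit the number of stored, fully observed trajectories.

**Adaptive data analysis.** Generalization through privacy and through short descriptions originates in [14]–[16]. A multiplicative form appears in [17]. The responder also borrows mistake-driven updates from [18] and per-point privacy accounting from [19].

For $k$ bounded queries, [16] uses $\tilde O(\sqrt k/\tau^2)$ samples. The gap between this and $\sqrt k/\tau+1/\tau^2$ is studied in [20], [21], and we claim no priority for the latter rate. We need it in a form involving second moments, the pointwise budget (1) and Poisson buffers, so we prove Lemma 3 in full.

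**Optimization tools.** Random rotations reduce vector means to scalar queries in [22]. Dyadic gradient recursions appear in private optimization [23], [24]. Using an exhaustive warm start to shrink the initial gap is an idea from [25].

## IX. Conclusion

Under the assumptions used for SecApp, Byzantine-robust FRL can converge at rate $\tilde O(1/n)$ in the squared gradient. The dimension costs at most a factor $d^{1/3}$ in polynomial time. When computation is unrestricted, its polynomial contribution is confined to a lower-order term.

## Appendix A: Proof of Theorem 1

We use the following standard facts.

- **Vector Bernstein inequality [26].** Suppose i.i.d. Euclidean vectors have norm at most $b$ and second moment at most $s^2$. Then the average of $O((s^2/\theta^2+b/\theta)\ln(2/\beta))$ of them is within $\theta$ of their mean with probability $1-\beta$.
- **Poisson processes [27].** A union of independent Poisson processes is Poisson, with the sum of the intensities. A buffer $S$ satisfies $\mathbb E\exp(mSq)=\exp(mP(e^q-1))$ for bounded $q$. For nonnegative $\Gamma$, it satisfies the Mecke equation
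$$\mathbb E\sum_{y\in S}\Gamma(y,S)=m\int\mathbb E\,\Gamma(y,S+\delta_y)\,P(dy).$$

The exponential formula gives the usual Bernstein bound: if $Pq^2\le\sigma^2$ and $|q|\le\Lambda$, then

$$
\Pr(|Sq-Pq|>a)\le2\exp\Big(-\frac{ma^2}{2\sigma^2+2\Lambda a/3}\Big). \tag{3}
$$

Assumption 1 and Markov's inequality give

$$
\mathbb E_{p_{\mathbf w_0}}\rho_{\mathbf w}^2\le W,\qquad p_{\mathbf w}(\rho_{\mathbf w}>C)\le W/C. \tag{4}
$$

**Lemma 1 (Smoothness).** *The objective is $L$-smooth and $\|g(x|\mathbf w)\|\le Z$. Under $p_{\mathbf w}$, the means of $g(\cdot|\mathbf w)$ and $g(\cdot|\mathbf w,\mathbf w')$ are $\nabla\mathcal L(\mathbf w)$ and $\nabla\mathcal L(\mathbf w)-\nabla\mathcal L(\mathbf w')$. If $\|\mathbf w-\mathbf w'\|\le Z/L$, then $\|g(x|\mathbf w,\mathbf w')\|\le3L\|\mathbf w-\mathbf w'\|$.*

*Proof.* Assumption 2 gives $\|\nabla p_{\mathbf w}\|\le HGp_{\mathbf w}$ and $\|\nabla^2p_{\mathbf w}\|\le(H^2G^2+HM)p_{\mathbf w}$. Differentiation under the integral proves all but the last claim. For that claim, write

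$$
g(x|\mathbf w,\mathbf w')=\mathcal R(x)\,\frac{\nabla p_{\mathbf w}(x)-\nabla p_{\mathbf w'}(x)}{p_{\mathbf w}(x)}.
$$

Since $Z/L\le1/(HG)$, every $\mathbf u$ on the segment from $\mathbf w$ to $\mathbf w'$ has $p_{\mathbf u}\le3p_{\mathbf w}$. Integrate the Hessian bound along this segment. ∎

In Lemmas 2 and 3, the caller is admissible, $\delta=e^{-\ell}$ and $\chi=\tau/(25\Lambda)$. Queries that are never asked are taken to be zero.

**Lemma 2 (Comparison within a factor two).** *Let $S$ be a buffer of Algorithm 1. Let $\varphi:\mathcal Y\to[0,1]$ be determined by the readings and the caller's randomness. Except with probability $(5+256U\Lambda/\tau)\delta$,*

$$
S\varphi\le2P\varphi+\chi\qquad\text{and}\qquad P\varphi\le2S\varphi+\chi .
$$

*Proof.* Condition on all randomness except $S$ and the noise in its readings. The $t$-th reading of $S$ is $Sg_t$ plus noise, where $g_t$ is determined by its earlier readings and $|g_t|\le8|q_t|$. For the analysis, append one more reading with $g_{k+1}=8\Lambda\varphi$. By (1), $\sum_tg_t(y)^2\le128\Lambda^2$ for every $y$.

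Compare two fixed values of $S$ that differ by one point $y$, in either order. Under the first, the log-likelihood ratio of the readings is $\sum_t(b_tN_t+b_t^2/2)$. Here the $N_t$ are independent standard normals, and $b_t=\pm g_t(y)/(m\nu)$ is predictable. Since $(m\nu)^2\ge2^{11}\ell\Lambda^2$, we have $\sum_tb_t^2\le1/(16\ell)$.

The Gaussian exponential martingale gives $\Pr(\sum_tb_tN_t>1/2)\le e^{-2\ell}$. Because $1/2+1/32<\ln2$, the likelihood ratio exceeds 2 with probability at most $\delta$. So the mean of any $[0,1]$-valued function of the readings under the first value is at most twice its mean under the second, plus $\delta$.

Apply this to $\mathbf 1_E\varphi(y)$, where $E$ is any event determined by the readings. Integrating over $y$ and using the Mecke equation gives

$$
\mathbb E[\mathbf 1_E(S\varphi-2P\varphi)]\le\delta U,\qquad \mathbb E[\mathbf 1_E(P\varphi-2S\varphi)]\le\delta U. \tag{5}
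$$

Let $b=\tau/(128\Lambda)$. The appended reading, divided by $8\Lambda$, is $\hat\varphi=S\varphi+\xi$ with $\xi\sim\mathcal N(0,b^2/(2\ell))$. Gaussian tail bounds give $\Pr(|\xi|>b)\le2\delta$ and $|\mathbb E[\mathbf 1_E\xi]|\le b\Pr(E)+b\delta$ for every event $E$.

Take $E=\{\hat\varphi>2P\varphi+2b\}$ and $E'=\{P\varphi>2\hat\varphi+3b\}$. By (5),

$$
\delta U\ge\mathbb E[\mathbf 1_E(2b-\xi)]\ge b\Pr(E)-b\delta,
$$

$$
\delta U\ge\mathbb E[\mathbf 1_{E'}(3b+2\xi)]\ge b\Pr(E')-2b\delta .
$$

Thus $E\cup E'\cup\{|\xi|>b\}$ has probability at most $(5+2U/b)\delta$. Outside this event both claims hold, since $5b\le\chi$. ∎

**Lemma 3 (Accuracy of the responder).** *With probability at least $1-\beta$, Algorithm 1 does not halt and $|a_t-Pq_t|\le(J+1)\tau$ for all $t$.*

*Proof.* Define the Huber function

$$
\Psi(u)=\tfrac12\operatorname{clip}(u)^2+8|u-\operatorname{clip}(u)|.
$$

Its derivative is $\operatorname{clip}$, which is 1-Lipschitz. Also $0\le\Psi(u)\le8|u|$ and $2|u|-\Psi(u)/2\le4$.

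If the responder halts, let $j^*$ be the least level that has exhausted its budget. Shrink the last coefficient of that level toward zero so that $\sum_t|z_t^{j^*}|=B_{j^*}$, and put $h_*^{j^*}=\eta\sum_tz_t^{j^*}q_t$. In all other cases put $h_*^j=0$. Then $|h_*^j|\le\bar h_j:=\eta B_j\Lambda$. Write $\mathcal D_1=S_1$, and $\mathcal D_j=S_j-S_{j-1}$ for $j\ge2$.

*Step 1: Four likely events.*

(E1) Every noise variable has magnitude at most $\tau/16$. This fails with probability at most $4kJ\delta$.

(E2) The conclusion of Lemma 2 holds in each of the following cases, of which there are at most $(k+3)J$:

- $q_t^2/\Lambda^2$ and $\Psi(h_*^j)/(8\bar h_j)$ on $S_j'$, for all $t$ and $j$;
- $|h_*^1|/\bar h_1$ on $S_1$;
- $|h_*^j-\operatorname{clip}(h_*^j)|/\bar h_j$ on $S_j$ and on $S_{j-1}$, for $j\ge2$.

(E3) For every $j\ge2$,

$$
\mathcal D_j\operatorname{clip}(h_*^j)\le\tfrac14P\operatorname{clip}(h_*^j)^2+36\ell B_j/m. \tag{6}
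$$

To bound the probability that (6) fails, condition on everything except $S_{j-1}$ and $S_j$. These two buffers affect the answers only through the sequences $z^{j-1},z^j,z^{j+1}$, the last being absent if $j=J$. If we prescribe those sequences and disable halting, the interaction can be simulated without the two buffers.

When $j^*=j$, prescribe the true values before the halting time, the shrunken value of $z^j$ at that time, and zeros elsewhere. This reproduces $h_*^j$. The three prescribed sequences have $\ell_1$-norms at most $2B_j$, $B_j$ and $B_j/2$.

There are at most $(2k+1)^B$ vectors in $\mathbb Z^k$ of $\ell_1$-norm at most $B$. Hence $h_*^j$ belongs to a list of at most $e^{3.5\ell B_j}$ functions that is independent of $S_{j-1}$ and $S_j$. For a fixed $q$ with $|q|\le8$,

$$
\mathbb E\,e^{m\mathcal D_jq/8}=\exp\big(mP[2\cosh(q/8)-2]\big)\le e^{mPq^2/32}.
$$

By Markov's inequality, each listed function violates (6) with probability at most $e^{-4.5\ell B_j}$. So (E3) fails with probability at most $J\delta$.

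(E4) Every query asked satisfies $|S_Jq_t-Pq_t|\le\tau/2$. Since $B_J=1$, we have $z^J=0$ before any halt. The queries therefore agree with those of a simulation with $z^J\equiv0$, which does not use $S_J$. By (3), this event fails with probability at most $2k\delta$.

The four failure probabilities sum to at most $2^{10}kJ(1+U\Lambda/\tau)\delta=\beta$. Assume that all four events hold, and suppose that the responder halts. Write $j=j^*$ and $h_*=h_*^j$, and define

$$
V(h)=\mathcal D_jh-S_j'\Psi(h).
$$

*Step 2: A lower bound on $V(h_*)$.* By (E2), $S_j'q_t^2\le2\sigma^2+\chi\Lambda^2\le2v$. Each coefficient $z=z_t^j$, including the shrunken one, satisfies $z(u_t^j-u_t^{j-1}-c_t^j)\ge\tau z^2$. Smoothness of $\Psi$, (E1) and $|z|\le z^2$ give

$$
\begin{aligned}
V(h+\eta zq_t)-V(h)&\ge\eta z\big(\mathcal D_jq_t-S_j'[\operatorname{clip}(h)q_t]\big)-\eta^2z^2v\\
&\ge\eta z^2(\tau-\tau/4-\eta v)\ \ge\ \eta\tau|z|/2,
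\end{aligned}
$$

where $h$ is the value of $h^j$ before query $t$. Summing from $V(0)=0$,

$$
V(h_*)\ge\eta\tau B_j/2. \tag{7}
$$

*Step 3: An upper bound on $V(h_*)$.* By (E2), $S_j'\Psi(h_*)\ge\frac12P\Psi(h_*)-4\chi\bar h_j$. Note that $\chi\bar h_j=\eta\tau B_j/25$ and $\ell/m=\eta\tau/256$.

Suppose $j\ge2$. Apply (6) to $\operatorname{clip}(h_*)$ and (E2) to the remainder:

$$
\mathcal D_jh_*\le\tfrac14P\operatorname{clip}(h_*)^2+4P|h_*-\operatorname{clip}(h_*)|+36\ell B_j/m+2\chi\bar h_j .
$$

The first two terms sum to $\frac12P\Psi(h_*)$. Therefore $V(h_*)\le(\frac{36}{256}+\frac6{25})\eta\tau B_j$, contradicting (7).

Suppose $j=1$. Then (E2) gives $\mathcal D_1h_*\le2P|h_*|+\chi\bar h_1$, so $V(h_*)\le4U+\eta\tau B_1/5$. The choice of $J$ gives $4U<\eta\tau B_1/4$, again contradicting (7).

*Step 4: Accuracy.* The responder therefore does not halt. By the rounding rule, $c_t^j+\tau z_t^j$ is within $\tau$ of $u_t^j-u_t^{j-1}$. Summing over $j$ gives $|a_t-u_t^J|\le J\tau$. Events (E1) and (E4) finish the proof. ∎

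**Lemma 4 (Accuracy of the replay oracle).** *Suppose requests are chosen from previous outputs and independent randomness. With probability at least $1-4\beta$, Algorithm 2 answers all of them within $\theta$. The number of trajectories it draws is always*

$$
\tilde O\Big(\frac W{\theta^2}+\frac{\sqrt{dCT}}\theta+\frac{\psi T}{\theta^2}+\frac T\theta\Big).
$$

*Proof.* For $C=0$ this is the vector Bernstein inequality, so let $C\ge1$. Set

$$
\mathcal Y=\mathcal X\times[0,1+C],\qquad P=p_{\mathbf w_0}\otimes\mathrm{Lebesgue},\qquad A_t=\{(x,\lambda):\lambda\le\mu_t(x)\}.
$$

*The growing buffers are parts of fixed Poisson processes.* For the analysis, give each initial trajectory a uniform label $\lambda\in[0,1]$. Give a trajectory stored at request $t$ a uniform label in $(\mu_{t-1}(x),\mu_t(x)]$. These arrivals have intensity $(m/T)\bar\rho_t\,p_{\mathbf w_0}$, and the interval has length $\bar\rho_t(x)/T$. Given the past, they therefore form a Poisson process with intensity $mP$ on $A_t\setminus A_{t-1}$.

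After the last request, complete each buffer by an independent Poisson process on the rest of $\mathcal Y$. Represent all other random choices by independent seeds, and condition on these seeds. Then $A_t$ is determined by the buffer contents in $A_{t-1}$.

Backward induction on $t$, using the union property, shows that given the history through request $t$, the points outside $A_t$ form independent Poisson processes with intensity $mP$ there. Taking $t=0$, the completed buffers are independent Poisson processes on $\mathcal Y$. Their law does not depend on the seeds.

Now define

$$
\tilde F_t(x,\lambda)=\mathbf 1[\lambda\le\mu_t(x)]\,\frac{\bar\rho_t(x)}{\mu_t(x)}\,F_t(x).
$$

This function vanishes outside $A_t$. The actual run is therefore exactly Algorithm 1 on the completed buffers, with the coordinates of $\mathsf H\mathsf D_t\tilde F_t$ as queries.

*The queries satisfy (1) with high probability.* Integrating over $\lambda$ and using (4),

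$$
P\tilde F_t=\mathbb E_{p_{\mathbf w_t}}\big[F_t\mathbf 1[\rho_{\mathbf w_t}\le C]\big],\qquad P\|\tilde F_t\|^2\le\mathbb E_{p_{\mathbf w_0}}[\bar\rho_t^2/\mu_t]\le W.
$$

Since $\bar\rho_t^2\le CT(\mu_t-\mu_{t-1})$, at every point we have

$$
\sum_t\|\tilde F_t\|^2\le CT\sum_t\frac{\mu_t-\mu_{t-1}}{\mu_t^2}\le CT\sum_t\Big(\frac1{\mu_{t-1}}-\frac1{\mu_t}\Big)\le CT.
$$

As $\mathsf H^\top\mathsf H=d'\,\mathrm{Id}$, the second condition in (1) always holds.

For a single query $q$, we have $Pq^2=\mathbf s^\top\Sigma\mathbf s$. Here $\Sigma=P\tilde F_t\tilde F_t^\top$ has trace at most $W$, and $\mathbf s$ is a uniform sign vector independent of $\Sigma$. For every unit vector $\mathbf u$, the variable $\langle\mathbf s,\mathbf u\rangle$ is 1-sub-Gaussian, so $\mathbb E\exp(\langle\mathbf s,\mathbf u\rangle^2/4)\le\sqrt2$. Diagonalizing $\Sigma$ and using convexity gives $\mathbb E\exp(Pq^2/(4W))\le\sqrt2$.

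By Markov's inequality, all $k$ queries satisfy $Pq^2\le\sigma^2$ with probability at least $1-\beta$. On this event, the run agrees with that of an admissible caller who replaces each violating query by zero.

*Error and cost.* By Lemma 3, every scalar error is at most $\theta/2$, except with further probability $\beta$. Then $\mathsf D_t\mathsf H^\top\mathbf a/d'$ is within $\theta/2$ of $P\tilde F_t$.

The summands of $\mathbf b$ have norm at most 1 and second moment at most $\psi$. Hence all the vectors $\mathbf b$ are within $\theta/2$ of their means, except with probability $\beta$. The mean of $\mathbf b$ and $P\tilde F_t$ add up to $\mathbb E_{p_{\mathbf w_t}}F_t$.

Finally, the number of buffer draws is dominated by a Poisson$(4Jm)$ variable. It exceeds $12Jm$ with probability at most $e^{-4Jm}\le\beta$. The cost follows from $Jm=\tilde O(W/\theta^2+\sqrt{dCT}/\theta)$ and step 3 of Algorithm 2. ∎

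**Lemma 5 (Ascent in a benign group).** *Suppose a group has no malicious member, and its starting point satisfies*

$$
\mathcal L(\mathbf w)-\mathcal L(\tilde{\mathbf w}_0)\le\Delta+\tfrac\epsilon8\|\mathbf w-\tilde{\mathbf w}_0\|\quad\text{for all }\mathbf w. \tag{8}
$$

*With probability at least $1-(4I+5)\beta$, its nominee has gradient norm at most $\epsilon$. In every group, the number of trajectories requested for the ascent is*

$$
\tilde O\Big(\frac{WZ^2+L\Delta}{\epsilon^2}+\sqrt{dCX}+\psi X\Big). \tag{9}
$$

*Proof.* Whatever the answers are, $\|\tilde{\mathbf w}_t-\tilde{\mathbf w}_{t-2^i}\|\le2^ir\le Z/L$. Also $s_i=3L2^ir$ and $s_I\ge Z$. By Lemma 1, every requested function has norm at most 1. Oracle $\mathcal O_i$ receives at most $T_i$ requests. Lemma 4 applies to it, with the other oracles regarded as part of its caller.

Assume that $\zeta_0$ and all oracle outputs are accurate. This has the stated probability. Unrolling the recursion writes $\zeta_t$ as one direct estimate plus at most $I$ estimated differences. Each has error at most $s_i\theta_i=\epsilon/(4(I+1))$. Thus $\|\zeta_t-\nabla\mathcal L(\tilde{\mathbf w}_t)\|\le\epsilon/4$, and a point at which the loop stops has gradient norm at most $\epsilon$.

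Every step taken increases $\mathcal L$ by at least

$$
r(\|\zeta_t\|-\epsilon/4)-Lr^2/2\ge r\epsilon/4 .
$$

If $T_0+1$ steps were taken, (8) would give $(T_0+1)r\epsilon/8\le\Delta$. This contradicts the definition of $T_0$, so the loop stops.

By Lemma 4, oracle $\mathcal O_i$ costs $\tilde O(W4^i+\sqrt{dCT_02^i}+\psi T_02^i+T_0)$. The estimate $\zeta_0$ costs $\tilde O(Z^2/\epsilon^2)$. Summing, with $2^I\le2Z/\epsilon$ and $T_02^I\le32X$, gives (9). ∎

**Lemma 6 (Warm start).** *Let $0<\Delta'\le\bar R$. Using $\tilde O(dW\bar R^2/\Delta'^2)$ trajectories, a benign group can find a point $\tilde{\mathbf w}_0$ that, with probability $1-\beta$, satisfies (8) with $\Delta'$ in place of $\Delta$.*

*Proof.* Let $\Phi(\mathbf w)=\mathcal L(\mathbf w)-\frac\epsilon8\|\mathbf w-\mathbf w_0\|$. This function is $2Z$-Lipschitz. Its maximum lies in the ball of radius $8\bar R/\epsilon$ around $\mathbf w_0$, because $\Phi<0\le\Phi(\mathbf w_0)$ outside that ball. Take a $\Delta'/(4Z)$-net of the ball with at most $(1+64\bar RZ/(\epsilon\Delta'))^d$ points.

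Draw one batch from $p_{\mathbf w_0}$. At each net point, estimate $\mathcal L$ by averaging $\mathcal R\rho_{\mathbf w}\mathbf 1[\rho_{\mathbf w}\le8W\bar R/\Delta']$. By (4), the bias is at most $\Delta'/8$ and the second moment is at most $W\bar R^2$. With the stated batch size, Bernstein's inequality and a union bound make all errors at most $\Delta'/4$.

Let $\tilde{\mathbf w}_0$ maximize the resulting estimate of $\Phi$ over the net. Then $\Phi(\mathbf w)\le\Phi(\tilde{\mathbf w}_0)+\Delta'$ for all $\mathbf w$. The triangle inequality gives (8). ∎

*Proof of Theorem 1.* Run every component with confidence parameter $\beta/(4I+7)$.

*Robustness.* At least $f+1$ of the $2f+1$ groups are entirely benign. No malicious message enters their runs, whatever the attacker knows. Fix one such group. Condition (8) holds at $\mathbf w_0$ by the definition of $\Delta$, or at the warm start by Lemma 6. By Lemma 5, this group's nominee has gradient norm at most $\epsilon$.

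All nominees are fixed before the scoring batches are drawn. By (4), the vectors averaged in step 4 have bias at most $\epsilon/2$, second moment at most $WZ^2$, and norm at most $2WZ^2/\epsilon$. Bernstein's inequality and a union bound show that every score from a benign group is within $\epsilon$ of the true gradient norm.

These groups form a majority, so every median score is also within $\epsilon$. The winning median is at most $2\epsilon$, and hence $\|\nabla\mathcal L(\hat{\mathbf w})\|\le3\epsilon$. The failure probabilities sum to at most $\beta$. The bound in expectation follows from $\|\nabla\mathcal L\|\le Z$.

*Part (c).* Each group has at least $K/(4f+2)$ members, and $(4f+2)/K\le4(\alpha+1/K)$. Divide (9) and the scoring cost among them.

*Part (a).* If $X\le dW$, take $C=0$ and $\psi=1$, which gives $Y=X$. Otherwise take $C=(W^2X/d)^{1/3}\ge1$ and $\psi=W/C$, as (4) permits. Then

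$$
\sqrt{dCX}=\psi X=(dW)^{1/3}X^{2/3}.
$$

In both cases we obtain the stated minimum.

*Part (b).* Put $Y_*=\sqrt{dW\bar RLZ/\epsilon^3}$ and $\Delta'=\bar R\sqrt{dW/Y_*}$. Then

$$
\frac{dW\bar R^2}{\Delta'^2}=Y_*,\qquad (dW)^{1/3}\Big(\frac{\Delta'LZ}{\epsilon^3}\Big)^{2/3}=Y_* .
$$

If $\Delta'\ge\Delta$, part (a) already gives $Y\le Y_*$. Otherwise apply Lemma 6, and run the ascent on new data with $\Delta'$ in place of $\Delta$, tuned as in part (a). The two identities bound the warm-start cost and the last two terms of (9) by $\tilde O(Y_*)$. ∎

## Appendix B: Proof of Proposition 1

Use states $s\in\{0,1,2,3\}$, actions $a\in\{0,1\}$, reward $a$, and

$$
\pi_{\mathbf w}(1|s)=\tfrac12+\tfrac14\cos(w-s\pi/2),
$$

where $w$ is the first coordinate of $\mathbf w$. All action probabilities lie in $[1/4,3/4]$, so the assumptions hold with the stated constants.

Let $\kappa=\max\{\alpha,K^{-1/2}\}/(16\sqrt n)$, and consider the two initial-state laws

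$$
\nu_0=(\tfrac14+\kappa,\tfrac14,\tfrac14-\kappa,\tfrac14),\qquad \nu_1=(\tfrac14,\tfrac14+\kappa,\tfrac14,\tfrac14-\kappa).
$$

Their objectives are $\mathcal L_0=\frac12+\frac\kappa2\cos w$ and $\mathcal L_1=\frac12+\frac\kappa2\sin w$. Hence $\|\nabla\mathcal L_0\|^2+\|\nabla\mathcal L_1\|^2=\kappa^2/4$ everywhere.

The protocol sees the instance only through each party's sequence of $n$ states. Since $\mathrm{KL}(\nu_0\|\nu_1)\le32\kappa^2$, Pinsker's inequality bounds the total variation distance for $N$ states by $4\kappa\sqrt N$.

If $\alpha\le K^{-1/2}$, use no attack. The two output laws are then at distance at most $4\kappa\sqrt{2Kn}<3/4$.

Otherwise, put $\alpha'=\alpha/4$. One party's two data laws are at distance at most $\alpha'$. So $(1-\alpha')\max(\nu_0^n,\nu_1^n)$ has mass at most 1, and there are laws $\Pi_0,\Pi_1$ with

$$
(1-\alpha')\nu_0^n+\alpha'\Pi_0=(1-\alpha')\nu_1^n+\alpha'\Pi_1 .
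$$

In instance $b$, the attacker selects each agent independently with probability $\alpha'$. Selected agents follow the protocol on states drawn from $\Pi_b$. If more than $f$ agents are selected, which has probability at most $1/4$, the attack is cancelled. Including the server's data, the output laws are at distance at most $1/4+1/4+\alpha'<3/4$.

In either case the output laws share mass at least $1/4$. The two expected squared gradients therefore sum to at least $\kappa^2/16$, and one of them is at least $\kappa^2/32$. ∎

## Appendix C: Limitation and Future Works

Under Assumptions 1 and 2 alone, we remove $d^{1/3}$ from the leading term only with exponential computation and communication. We do not know whether this is necessary, or whether the term $\sqrt d\,\epsilon^{-3/2}$ is optimal. For $1\ll f\ll K$, a gap remains between the factor $\alpha$ in Theorem 1 and $\alpha^2$ in Proposition 1. Like the theorem of [1], our analysis assumes a common environment and so does not cover mismatched digital twins. The constants and logarithms have not been optimized for deployment.
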